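# The Limits of Restricted Rank-Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted rank-regret minimization (RRRM), introduced by Xiao and Li, selects $r$ of $n$ tuples so that every linear utility function in a given space finds a highly ranked tuple among them. The restriction is meant to lower the regret. We study how far it can do so when one $d$-dimensional dataset must serve users who state different importance orders for the attributes.

The answer depends on the output size. For small outputs, knowing the order replaces $d$ by $\log d$. For every dataset and almost all orders, $O(\log d)$ tuples guarantee a rank within any fixed percentage. A nontrivial guarantee first becomes possible at $r=(\frac12+o(1))\ln d$. For large outputs this benefit disappears. We construct a single dataset with rank-regret $\Omega(\frac{dn}{r}\log r)$ for every order, provided that $\log_2 d$ attributes are left unranked. This matches the upper bound with no restriction at all. When all attributes are ranked, we obtain $\Omega(\frac{d^{0.913}n}{r}\log r)$ for almost all orders.

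**Index Terms.** Top-k query; Rank-regret; Weak ranking; Lower bound; ε-net

## I. Introduction

A database that supports multi-criteria decisions has to summarize many tuples by a few. Suppose that Bob searches for an apartment on a site that scores price, size, commute and many other attributes. He cannot give numerical weights, but he can sort the attributes by importance. The site then shows him $r$ apartments. How much better can this list be because of his answer?

Nanongkai et al. [2] judged such a list by its loss in utility. Asudeh et al. [3] used the *rank-regret*, the worst rank that the best listed tuple receives under any linear utility function. Xiao and Li [1] studied its minimization for a fixed size $r$ (RRM) and proved a lower bound of $\Omega(n/r)$. They also proposed RRRM, which only serves the functions in a given space $\mathbb U$, and argued that it usually achieves a lower regret. Their experiments take $\mathbb U$ to be a *weak ranking* [9], which fixes the order of some of the weights. They treat $d$ as a constant and give no bound on the benefit of restriction.

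Without restriction, the worst case is understood through ε-nets for halfspaces [4]. It is $O(\frac{dn}{r}\log r)$ by the ε-net theorem [5], [6]. This is tight for $d\ge5$ and large $r$, by results of Pach and Tardos [7] and of Kupavskii, Mustafa and Pach [8].

Those results also settle a single weak ranking fixed in advance, since its cone is a linear image of the orthant. However, a database is fixed *before* its users arrive. The relevant question is whether one dataset can be hard for most orders at once. Giving each order its own hard instance dilutes the bound by the number of orders, which can be $d!$. Using only the unranked attributes replaces $d$ by their number. We know of no earlier result on this question.

The main contributions are as follows, where $f$ is the number of unranked attributes.

- For every dataset, $O(\varepsilon^{-3/2}\log d+\frac f\varepsilon\log\frac2\varepsilon)$ tuples give rank-regret at most $\varepsilon n+1$ for almost all orders. For fixed $\varepsilon$, the size $\Theta(f+\log d)$ is optimal.
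- We find a sharp threshold on the output size. If all attributes are ranked, it is $\frac12\ln d$, compared with $\frac12 d$ for RRM.
- For $f\ge\lfloor\log_2d\rfloor$ and quasi-polynomially large $r$, one dataset has rank-regret $\Theta(\frac{dn}{r}\log r)$ for **every** order. For large enough $r$, the same holds if all but $\lfloor\log_2d\rfloor$ weights are known to any prescribed precision.
- For $f=0$, one dataset has rank-regret $\Omega(\frac{d^{0.913}n}{r}\log r)$ for almost all orders.

The lower bounds concern the optimum, so they apply to every algorithm for RRRM, including HDRRM [1].

## II. Problem Definition

A dataset $D$ is a multiset of $n$ tuples in $\mathbb R^d$. The utility of a tuple $t$ under a vector $u$ is $w(u,t)=\langle u,t\rangle$. A tuple *outranks* a set $S$ if its utility is strictly larger than that of every tuple in $S$. Write $[m]=\{1,\dots,m\}$ and $H_m=\sum_{i\le m}1/i$.

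**Definition 1 (RRRM [1]).** The rank-regret $\nabla_u(S)$ of $S\subseteq D$ is one plus the number of tuples that outrank $S$ under $u$. For $\mathbb U\subseteq\mathbb R^d_+$, let
$$\nabla_{\mathbb U}(S)=\max_{u\in\mathbb U}\nabla_u(S),\qquad \mathrm{OPT}_{\mathbb U}(D,r)=\min_{S\subseteq D,\ |S|\le r}\nabla_{\mathbb U}(S).$$

**Definition 2 (Weak Ranking).** Let the first $d'=d-f\ge1$ attributes be *ranked* and the other $f$ be *free*. An *order* is a permutation $\sigma$ of $[d']$. It defines
$$\mathbb W_\sigma=\{u\in\mathbb R^d: u[\sigma(1)]\ge\dots\ge u[\sigma(d')]\},\qquad \mathbb U_\sigma=\mathbb W_\sigma\cap\mathbb R^d_+ .$$
The *effective dimension* is $\kappa=f+H_{d'}$.

We abbreviate $\mathrm{OPT}_{\mathbb U_\sigma}$ as $\mathrm{OPT}_\sigma$. The case $f=0$ is a *full ranking*, with $\kappa=\ln d+O(1)$. The case $f=d-1$ is RRM, with $\kappa=d$. Always $\kappa\ge\ln d$. *Almost all orders* means all but a fraction that tends to $0$ as $d\to\infty$.

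**Normalization.** The conventions of [1] do not affect our lower bounds. Each bound is certified by finitely many vectors, called *witnesses*, through strict inequalities. So tuples may be replicated to increase $n$ and then perturbed to be distinct, and witnesses may be taken strictly positive. A shift and a common scaling move all tuples into $[0,1]^d$, as close to $(1,\dots,1)$ as desired. Adding the $d$ unit vectors then makes every attribute range exactly $[0,1]$, and these tuples rank last under all witnesses.

## III. Theoretical Property

This section collects three tools. All are versions of known results, and we derive the forms needed later.

### A. Counting Orders

For a permutation $\pi$ of $[d']$, let $\mathbb F_\pi$ be the subspace of vectors in $\mathbb R^d$ that are constant on each cycle of $\pi$. The following is a form of Zaslavsky's dissection formula [11]. It appears in [12] for cones defined by posets.

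**Lemma 1.** *For every open convex set $C\subseteq\mathbb R^d$, the number of orders $\sigma$ with $\mathbb W_\sigma\cap C\ne\emptyset$ equals the number of permutations $\pi$ with $\mathbb F_\pi\cap C\neq\emptyset$.*

*Proof.* Let $R_m(C)$ be the number of regions into which the hyperplanes $u[i]=u[j]$, $i<j\le m$, cut $C$. The first count is $R_{d'}(C)$.

Start from the hyperplanes for $m-1$, and add $X_i=\{u:u[m]=u[i]\}$ for $i=1,\dots,m-1$. Adding $X_i$ creates one new region for each region that the earlier hyperplanes cut out of $C\cap X_i$. Inside $X_i$, an earlier $X_j$ coincides with $u[i]=u[j]$. Identifying $X_i$ with $\mathbb R^{d-1}$, we get
$$R_m(C)=R_{m-1}(C)+\sum_{i<m}R_{m-1}(C\cap X_i).$$
The second count satisfies the same recurrence, because $m$ is either a fixed point or is inserted after some $i<m$ in a cycle. For $m=1$, both counts are $1$ if $C\ne\emptyset$ and $0$ otherwise. □

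Let $J=\dim\mathbb F_\pi$ for a uniformly random $\pi$. By the same insertion process, $J$ is $f$ plus a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1{d'}$. Thus $\mathrm E[J]=\kappa$. For $y\ge1$ and $0<\eta\le1$, independence and the Chernoff bound give
$$\mathrm E[y^J]\le y^fe^{yH_{d'}},\qquad \Pr[J\ge(1+\eta)\kappa],\ \Pr[J\le(1-\eta)\kappa]\le e^{-\eta^2\kappa/3}.\tag{1}$$

### B. Counting Top Sets

We need the Clarkson–Shor bound [14] with explicit dependence on the dimension.

**Lemma 2.** *Let $j\ge1$ and $1\le K<m$. Among $m$ points in $\mathbb R^j$, at most $2e^{K/3}(16\sqrt{m/K})^j$ subsets of size $K$ can be strictly separated from the rest by a hyperplane.*

*Proof.* If $m\le j$, the bound exceeds $2^m$. Otherwise, perturb the points into general position, which preserves strict separation. Call an oriented hyperplane through $j$ points *shallow* if at most $K$ points lie strictly above it.

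For a separable set $A$, consider the affine functions that are nonnegative on $A$ and nonpositive on the other points. They form a nonzero pointed cone, and an extreme ray gives a shallow hyperplane. The set $A$ consists of the points above this hyperplane and some of the $j$ points on it. So each shallow hyperplane accounts for at most $2^j$ sets.

Keep each point independently with probability $1/8$. With probability at least $8^{-j}(7/8)^K$, a given shallow hyperplane keeps its $j$ points and loses all points above it. By the Upper Bound Theorem [15], a sample of $m'$ points has at most $2\binom{m'}{i}$ such supporting hyperplanes, where $i=\lfloor j/2\rfloor$. Their expected number is at most
$$2\binom mi8^{-i}\le2\Big(\frac mK\Big)^i\frac{(K/8)^i}{i!}\le 2\Big(\frac mK\Big)^{j/2}e^{K/8}.$$
The lemma follows from $(8/7)^Ke^{K/8}\le e^{K/3}$. □

### C. A Hard Set in 4D

Pach and Tardos [7, Theorem 3] proved that, for an absolute constant $C>0$ and every $\varepsilon>0$, some finite $P\subset\mathbb R^4$ has the following property. Any subset of $P$ that meets all halfspaces containing at least $\varepsilon|P|$ points has size at least $\frac C\varepsilon\ln\frac1\varepsilon$.

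**Lemma 3.** *There is an absolute constant $c_0>0$ such that, for every integer $s\ge2$, some finite $P_s\subset[0,1]^4$ has the following property. For every $T\subseteq P_s$ with $|T|\le s$, some affine function is nonpositive on $T$ and positive at no fewer than $c_0|P_s|\frac{\ln s}s$ points of $P_s$.*

*Proof.* Take $c_0<\min\{1,C/2\}$ and $\varepsilon=c_0\frac{\ln s}{s}\le s^{-1/2}$. Then $\frac C\varepsilon\ln\frac1\varepsilon>s$, so $T$ misses a halfspace with at least $\varepsilon|P|$ points. Rescale $P$ into the unit cube. □

## IV. Bounds for Small Outputs

In this section, we show that a typical weak ranking behaves like a space of dimension $\kappa$ when the target rank is a fixed fraction of $n$.

### A. Upper Bound

The proof combines Lemma 1 with the double sampling argument for ε-nets [5]. It makes no assumption on the data.

**Theorem 1.** *Let $\varepsilon,\gamma\in(0,1)$ and*
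$$r\ge\frac6\varepsilon\Big(\frac{32H_{d'}}{\sqrt\varepsilon}+f\ln\frac{32}{\sqrt\varepsilon}+\ln\frac4\gamma\Big).$$
*Every dataset has a subset $S$ with $|S|\le r$ such that $\nabla_{\mathbb U_\sigma}(S)<\varepsilon n+1$ for at least a $1-\gamma$ fraction of the orders.*

*Proof.* Say that $S$ *fails* for $\sigma$ if at least $\varepsilon n$ tuples outrank it under some $u\in\mathbb W_\sigma$. Replicating and slightly perturbing the tuples preserves failures. So assume that the tuples are distinct and $n\ge2r$.

Draw a uniform order $\sigma$ and two disjoint uniform $r$-subsets $S,S'$. Put $Z=S\cup S'$ and $K=\lceil\varepsilon r/2\rceil$. If $S$ fails, fix a witness $u$ under which all utilities differ. The number of tuples of $S'$ that outrank $S$ is hypergeometric. Its mean is at least $\varepsilon r\ge8$, and its variance is at most its mean. By Chebyshev's inequality, it is at least $K$ with probability at least $1/2$. In that case the top $K$ tuples of $Z$ all lie in $S'$.

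Now condition on $Z$. For a $K$-subset $A$, let $C_A$ be the open convex set of vectors under which all of $A$ outranks $Z\setminus A$. Since $\Pr[A\subseteq S']\le2^{-K}$, Lemma 1 gives
$$\Pr[S\text{ fails}]\le2^{1-K}\,\mathrm E_Z\sum_A\Pr_\sigma[\mathbb W_\sigma\cap C_A\ne\emptyset]=2^{1-K}\,\mathrm E_Z\sum_A\Pr_\pi[\mathbb F_\pi\cap C_A\ne\emptyset].$$
If $\mathbb F_\pi$ meets $C_A$, then $A$ is strictly separable in the projection of $Z$ onto $\mathbb F_\pi$. By Lemma 2, there are at most $2e^{K/3}y^J$ such sets, where $y=32/\sqrt\varepsilon$. Using (1) and $\ln2>2/3$,
$$\Pr[S\text{ fails}]\le4\exp(-\varepsilon r/6+f\ln y+yH_{d'})\le\gamma .$$
Some choice of $S$ therefore fails for at most a $\gamma$ fraction of the orders. □

### B. Lower Bound

Conversely, any instance of dimension slightly below $\kappa$ can be presented to almost all orders at once. For $f=0$, the next lemma is essentially the phase transition for convex hulls of random walk bridges found by Kabluchko, Vysotsky and Zaporozhets [13].

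**Lemma 4.** *Fix $\eta\in(0,1)$ and let $1\le L\le(1-\eta)\kappa$. There is a linear map $\Lambda:\mathbb R^d\to\mathbb R^L$ with $\Lambda(\mathbb U_\sigma)=\mathbb R^L$ for almost all orders.*

*Proof.* Choose $\Lambda$ generically among the maps that vanish on $(1,\dots,1)$. Then $\Lambda(\mathbb U_\sigma)=\Lambda(\mathbb W_\sigma)$, and $\Lambda(\mathbb F_\pi)=\mathbb R^L$ whenever $\dim\mathbb F_\pi>L$.

Take $L+1$ small open balls around the vertices of a simplex centered at the origin. A convex cone that meets all of them is $\mathbb R^L$. Apply Lemma 1 to their preimages. The fraction of orders whose image misses some ball is at most $(L+1)\Pr[J\le L]\le(\kappa+1)e^{-\eta^2\kappa/3}$, which tends to $0$. □

Given points $p\in\mathbb R^L$, use the tuples $\Lambda^{\mathsf T}p$. For almost all orders, $\mathbb U_\sigma$ then realizes every linear function of the points. We apply this to a direct sum of copies of $P_s$, following the idea of [8].

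**Theorem 2.** *For every $r\ge\kappa$, there is a dataset with $\mathrm{OPT}_\sigma(D,r)=\Omega\big(\frac{\kappa n}r\ln\frac{2r}\kappa\big)$ for almost all orders.*

*Proof.* We may assume that $d$ is large. Let $b=\lfloor\kappa/10\rfloor$ and $s=\lceil2r/b\rceil$. Split the coordinates of $\mathbb R^{5b}$ into $b$ groups of five. Block $i$ consists of the points $(p,1)$, $p\in P_s$, placed in group $i$, with zeros elsewhere.

Any $r$-set $S$ has at most $s$ points in at least half of the blocks. On those blocks use the functions from Lemma 3, and on the others use zero. Together they form one linear function, which is nonpositive on $S$ and positive at no fewer than $\frac{c_0}2n\frac{\ln s}s$ points. Apply Lemma 4. □

### C. A Sharp Threshold

**Theorem 3.** *Fix $\eta\in(0,\frac12)$.*

1. *If $r\le(\frac12-\eta)\kappa$ and $n>r$, some dataset has $\mathrm{OPT}_\sigma(D,r)=n-r+1$ for almost all orders.*
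2. *There is $\alpha=\alpha(\eta)>0$ such that, if $r\ge(\frac12+\eta)\kappa$, every dataset has $\mathrm{OPT}_\sigma(D,r)\le(1-\alpha)n+1$ for almost all orders.*

*Proof.* (1) Use the classical neighborly point set $(i,i^2,\dots,i^{2r})$, $i\in[n]$. For $|S|\le r$, the polynomial $\prod_{i\in S}(x-i)^2$ is an affine function of these points. It vanishes on $S$ and is positive on all other points. Apply Lemma 4, and note that no $r$-set has rank-regret above $n-r+1$.

(2) It suffices to treat $r=\lceil(\frac12+\eta)\kappa\rceil\le2\kappa$. Put $B=\lceil e^{26/\eta}\rceil$, $m=Br$ and $\alpha=\eta^2/(48B)$. As before, assume $n\ge2m$. Draw a uniform order, a uniform $m$-subset $Z$, and a uniform $r$-subset $S$ of $Z$. Let $\mathcal E$ be the event that all of $Z\setminus S$ outranks $S$ under some $u\in\mathbb W_\sigma$.

By Lemma 1, replacing $\mathbb W_\sigma$ with $\mathbb F_\pi$ does not change $\Pr[\mathcal E]$. Condition on $Z$ and on a permutation with $J\le(1+\eta)\kappa\le2r-\eta\kappa$. Lemma 2 bounds the conditional probability by
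$$2e^{r/3}(16\sqrt B)^{2r-\eta\kappa}\Big/\binom mr\le2e^{6r}B^{-\eta\kappa/2}\le2e^{-\kappa}.$$
By (1), $\Pr[\mathcal E]\le3e^{-\eta^2\kappa/3}$.

Say that $S$ fails if at least $(1-\alpha)n$ tuples outrank it under some $u\in\mathbb W_\sigma$. Given a failure, draw the tuples of $Z\setminus S$ one at a time. Each outranks $S$ with conditional probability at least $1-2\alpha\ge e^{-4\alpha}$. Hence
$$\Pr[S\text{ fails}]\le e^{4\alpha m}\Pr[\mathcal E]\le3e^{-\eta^2\kappa/6},$$
which tends to $0$. □

## V. Bounds for Large Outputs

The preceding results suggest that $\kappa$ can always replace $d$ in the ε-net bound. In this section, we refute this by showing that $L$ freely adjustable weights can act like $\Omega(2^L)$ dimensions.

### A. The Construction

The lower bound of [1] places tuples along a convex arc. We place a whole tree of arcs inside one another. At each node, a small change of one weight balances two adjacent children, so the top of the ranking can contain tuples from $2^h$ leaves at depth $h$.

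These small changes use *private* coordinates $v$, each confined to a short interval whose position is unknown when the dataset is built. One *shared* coordinate per level shifts the balanced pairs along their arcs. This prevents $S$ from anticipating which leaves will be used.

**Lemma 5.** *Let $h\ge0$, $\rho\in(0,1]$, $L=h+5$, $M=L\lceil3/\rho\rceil$ and $r\ge M^{2L}$. There is a dataset in $\mathbb R^L\times\mathbb R^{5\cdot2^h-1}$ with the following property. For every axis-parallel cube $Q\subseteq[0,1]^{5\cdot 2^h-1}$ of side $\rho$ and every subset $S$ with $|S|\le r$, there is a vector $(z,v)\in[0,M]^L\times Q$ under which at least*
$$\frac{c_0}{28}\cdot\frac{2^hn\ln r}{r}$$
*tuples outrank $S$.*

*Proof.* Put $G=\lceil3/\rho\rceil$ and $N=(h+4)G$, so that $M=N+G$. Also put $\ell=M^{h+4}$, $s=\lceil6r/\ell\rceil$ and $\tau=1/(40M^2)$.

**The dataset.** Write $z=(z_0,\dots,z_{h+1})$, where $z_{h+1}\in\mathbb R^4$ and the other parts are scalars. Index the parts $v_b$ of $v$ by binary strings $b$ of length at most $h$. The part $v_b$ is a scalar if $|b|<h$ and lies in $\mathbb R^4$ if $|b|=h$. Define
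$$x_b=z_{|b|+1}+Gv_b.$$

Consider the tree whose $\ell$ leaves are the label sequences $y=(y_1,\dots,y_{h+1})$ with $y_1,\dots,y_h\in[M]$ and $y_{h+1}\in[M]^4$. For a leaf $y$, let $b_i=(y_1,\dots,y_i)\bmod2$, with $b_0$ empty. For each leaf $y$ and each $p\in P_s$, create the tuple whose utility is
$$\sum_{i=0}^{h}\tau^i\Big(2\langle y_{i+1},x_{b_i}\rangle-z_0\|y_{i+1}\|^2\Big)+\tau^{h+1}\langle p,\;x_{b_h}-z_0y_{h+1}\rangle.\tag{2}$$
This expression is linear in $(z,v)$, so it defines a tuple. We have $n=\ell|P_s|$.

Now fix $Q$ and $S$, and set $z_0=1$. The bracket in (2) becomes $\|x_{b_i}\|^2-\|x_{b_i}-y_{i+1}\|^2$, which favors labels near $x_{b_i}$.

**Choosing the shared coordinates.** On $Q$, each entry of $Gv_b$ ranges over a subinterval of $[0,G]$ of length at least $3$. So there is $k_b$, with entries in $[G-1]$, such that each entry of $Gv_b$ can take every value within distance $1$ of the corresponding entry of $k_b$.

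Choose the $h+4$ entries of $z_1,\dots,z_{h+1}$ independently and uniformly from $[N]$. Put $a_b=z_{|b|+1}+k_b$, whose entries lie in $[M-1]$. Call a leaf $y$ *active* if
$$y_{i+1}\in\{a_{b_i},a_{b_i}+1\}\ \text{ for }0\le i<h,\qquad y_{h+1}=a_{b_h}.$$
The two allowed labels at a node have different parities. Hence there are $2^h$ active leaves, and each string $b$ belongs to exactly one node on the paths to them. We call it node $b$.

A fixed leaf is active for at most $2^h$ choices of $z$. Since $(M/N)^{h+4}\le e$, it is active with probability at most $e2^h/\ell$. Fix $z$ so that the active leaves together hold at most $e2^hr/\ell$ tuples of $S$. Then at least half of them hold at most $s$ tuples of $S$.

For each such leaf, below node $b$ with $|b|=h$, Lemma 3 gives a function $\varphi_b(p)=\langle p,\nu_b\rangle-\theta_b$. It is nonpositive on the tuples of $S$ in that leaf and positive on at least $c_0|P_s|\frac{\ln s}s$ tuples. Scale it so that $\|\nu_b\|_\infty\le\frac14$ and $|\theta_b|\le1$. For the other active leaves, let $\varphi_b=0$.

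**Choosing the private coordinates.** For a tuple $t$ below node $b$, delete the terms with $i<|b|$ from (2) and divide by $\tau^{|b|}$. Write the result as
$$V_b(t)=2\langle y_{|b|+1},x_b\rangle-\|y_{|b|+1}\|^2+\tau R_b(t).$$
Level by level from the bottom, we choose $x_b$ with $\|x_b-a_b\|_\infty\le\frac34$ and a threshold $T_b$ with the following property:

$(\ast)$ If $t$ lies below node $b$ in an active leaf, then $V_b(t)-T_b$ has the same sign as that leaf's function at $p$. For every other tuple below node $b$, it is negative.

All entries of all $x_b$ will lie in $[0,M]$. So each bracket in (2), as well as the final inner product, has absolute value at most $4M^2$. This gives $|R_b|\le8M^2$. The definitions below likewise give $|T_b|\le8M^2$.

For $|b|=h$, set
$$x_b=a_b+\nu_b,\qquad T_b=2\langle a_b,x_b\rangle-\|a_b\|^2+\tau\theta_b.$$
In the active leaf, $V_b-T_b=\tau\varphi_b(p)$. Any other label $y'$ satisfies $\|x_b-y'\|^2-\|x_b-a_b\|^2\ge\frac12$. For its tuples, $V_b-T_b\le-\frac12+16M^2\tau<0$.

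For $|b|<h$, write $a=a_b$. Let $T'$ and $T''$ be the thresholds of the children labeled $a$ and $a+1$. Set $x_b=a+\frac12+\frac\tau2(T'-T'')$, which is within $\frac14$ of $a+\frac12$. This choice makes the two children tie:
$$T_b:=2ax_b-a^2+\tau T'=2(a+1)x_b-(a+1)^2+\tau T''.$$
Below either of these children $b'$, we have $V_b-T_b=\tau(V_{b'}-T_{b'})$. Every other label is at distance at least $\frac54$ from $x_b$, while $a$ is within $\frac34$. For its tuples, $V_b-T_b\le-1+16M^2\tau<0$. This proves $(\ast)$.

**Counting.** The chosen $x_b$ correspond to a point $v\in Q$. By $(\ast)$ at the root, every tuple of $S$ has utility at most the root threshold. At least $2^{h-1}c_0\frac n\ell\frac{\ln s}s$ tuples exceed that threshold. Since $r\ge\ell^2$, we have $\sqrt r\le s\le7r/\ell$, and the bound follows. □

### B. Lower Bound for Weak Rankings

The construction applies both to weak rankings and to interval constraints on the weights, such as those in [10].

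**Theorem 4.** *Let $d\ge32$, $L=\lfloor\log_2d\rfloor$, $\rho\in(0,1]$ and $r\ge(4L/\rho)^{2L}$. There is a dataset $D$ such that*
$$\mathrm{OPT}_{\mathbb U}(D,r)=\Theta\Big(\frac{dn}r\log r\Big)$$
*for every $\mathbb U\subseteq\mathbb R^d_+$ that contains $Q\times\mathbb R^L_+$ for some axis-parallel cube $Q\subseteq[0,1]^{d-L}$ of side $\rho$. The constants are absolute.*

*In particular, if $f\ge L$ and $r\ge d^{4\log_2d}$, one dataset has $\mathrm{OPT}_\sigma(D,r)=\Theta(\frac{dn}r\log r)$ for every order $\sigma$.*

*Proof.* Apply Lemma 5 with $h=L-5$. Then $M\le4L/\rho$, $2^h>d/64$ and $5\cdot2^h\le d-L$. Use the last $L$ attributes for $z$ and some of the others for $v$. Make the unused attributes constant. This gives the lower bound.

For the upper bound, the ε-net theorem [5], [6] gives $O(\frac d\varepsilon\log\frac1\varepsilon)$ tuples that meet every halfspace containing at least $\varepsilon n$ tuples. Fewer than $\varepsilon n$ tuples outrank such a set under any vector. Take $\varepsilon=\Theta(\frac dr\log r)$.

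For weak rankings, take $\rho=1/d$. The intervals $u[\sigma(i)]\in[1-\frac id,1-\frac{i-1}d]$ respect $\sigma$, so $\mathbb U_\sigma$ contains a set of the required form. Finally, $(4Ld)^{2L}\le d^{4\log_2d}$. □

### C. Modifications for Full Rankings

A full ranking has no free attributes, so the shared coordinates must be simulated. Lemma 4 supplies about $\ln d$ of them, but we need $\log_2d\approx1.44\ln d$. We show that a random linear map supplies that many with probability about $d^{-0.086}$, and then combine many independent maps.

**Lemma 6.** *Let $\zeta,\xi_1,\dots,\xi_{2k}$ be independent standard Gaussian vectors in $\mathbb R^L$, and let*
$$\Gamma=\Big\{\sum_i\alpha_i\xi_i:\ 2L\ge\alpha_1\ge\dots\ge\alpha_k\ge0\ge\alpha_{k+1}\ge\dots\ge\alpha_{2k}\ge-2L\Big\}.$$
*Let $q$ be the probability that a uniform permutation of $[k+1]$ has more than $L$ cycles. For every $\beta>0$, with probability at least $q/2-\beta L$, the set $\Gamma$ contains the $\ell_1$-ball of radius $\beta$ around $\zeta$.*

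*Proof.* Take further independent standard Gaussian vectors $\xi'_1,\dots,\xi'_k$. For $\vartheta>0$, let $C\subseteq\mathbb R^{k+1}$ be the open convex set defined by
$$\Big\|\sum_{i\le k}(u[i]-u[k+1])\xi_i'-\zeta\Big\|<\vartheta,\qquad |u[i]-u[k+1]|<2L\ \text{ for }i\le k.$$

Suppose that $\pi$ has more than $L$ cycles, and choose $L$ of them that avoid $k+1$. Sum the $\xi_i'$ over each chosen cycle and divide by the square root of its length. This gives $L$ independent standard Gaussian vectors. Each coefficient of $\zeta$ in this basis is a ratio of two independent standard normal variables, as one sees by projecting orthogonally to the other basis vectors. So its absolute value is at least $2L$ with probability at most $1/(3L)$. Thus $\mathbb F_\pi$ meets $C$ with probability at least $1/2$. By Lemma 1, for a uniform order $\sigma$ of $[k+1]$, the cone $\mathbb W_\sigma$ meets $C$ with probability at least $q/2$.

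Fix $\sigma$. Use the vectors $\xi_i'$ that precede $k+1$ as the beginning of the list $\xi_1,\dots,\xi_{2k}$, and those that follow it as the end. Fill the middle with fresh Gaussian vectors, which receive coefficient zero. If $\mathbb W_\sigma$ meets $C$, then $\zeta$ is within distance $\vartheta$ of the resulting $\Gamma$. The distribution of $(\zeta,\Gamma)$ does not depend on $\sigma$, and $\Gamma$ is compact. Letting $\vartheta\to0$ gives $\Pr[\zeta\in\Gamma]\ge q/2$.

Finally, fix $\Gamma$ and a unit coordinate vector $e_i$. Consider the points $x\in\Gamma$ for which $x+\beta e_i$ or $x-\beta e_i$ lies outside $\Gamma$. On each line parallel to $e_i$, they have total length at most $2\beta$, so their Gaussian measure is at most $\beta$. Sum over $i$ and use convexity. □

Define
$$\delta=1-\frac{1+\ln\ln2}{\ln2}=0.0860\ldots$$
This constant also governs the Erdős multiplication table problem [17].

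**Theorem 5.** *Let $f=0$, let $d$ be sufficiently large, and let $r\ge d^{12\log_2d}$. There is a dataset such that, for all but a $12/\ln d$ fraction of the $d!$ orders,*
$$\mathrm{OPT}_\sigma(D,r)\ge d^{\,1-\delta-o(1)}\cdot\frac nr\ln r .$$

*Proof.* Put $L=\lfloor\log_2d\rfloor$, $h=L-5$ and $k=\lfloor d/\ln d\rfloor$. Let $\rho=d^{-5}$, and let $M$ be as in Lemma 5.

The number $Y$ of cycles of a uniform permutation of $[k+1]$ satisfies $\mathrm E[y^Y]=k^{y-1+o(1)}$ for every fixed $y>0$. By the Gärtner–Ellis theorem [16], for fixed $x>1$,
$$\Pr[Y>(x+o(1))\ln k]=k^{-(x\ln x-x+1)+o(1)}.$$
Taking $x=1/\ln2$ gives $q=d^{-\delta+o(1)}$ in Lemma 6.

**Attributes.** Call attributes $1,2,3$ the *selectors*. Choose $5\cdot2^h-1$ further attributes as *private*. The remaining attributes, at least $d/2$ of them, are *carriers*. An order is *admissible* if at least $k$ carriers precede all selectors and at least $k$ follow them all. The other orders form a fraction of at most $3\cdot2k/(d/2)\le12/\ln d$.

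**Random maps.** Choose distinct unit vectors $\omega_j\in\mathbb R^2$, $j\in[6d^2]$, as follows. For each of the six orders of the selectors, $d^2$ of the triples $(\omega_j[1],\omega_j[2],0)$ follow that order, with entries at least $\frac14$ apart. Take independent standard Gaussian vectors $\zeta_j,\xi_{j,i}\in\mathbb R^L$, where $i$ ranges over the carriers.

Call $j$ *good* for an admissible $\sigma$ if two conditions hold:

- The triple of $\omega_j$ agrees with $\sigma$.
- The set $\Gamma$ formed from the $\xi_{j,i}$ of the first $k$ and last $k$ carriers, taken in the order $\sigma$, contains the $\ell_1$-ball of radius $1/d$ around $\zeta_j$.

By Lemma 6, the $d^2$ agreeing indices are good independently, each with probability at least $q/4$. Fewer than $qd^2/8$ are good with probability at most $e^{-qd^2/32}=o(1/d!)$. Also, with probability $1-o(1)$, all Gaussian entries have absolute value at most $\ln d$. Fix an outcome with this entry bound in which every admissible order has at least $qd^2/8$ good indices.

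For a large number $\mu$, define the linear maps
$$\lambda_j(u)=d^3\big\langle\omega_j,(u[1]-u[3],\,u[2]-u[3])\big\rangle,\qquad \Lambda_j(u)=\sum_{i\text{ carrier}}(u[i]-u[3])\,\xi_{j,i},$$
$$z^{j}(u)=\mu\big(\Lambda_j(u)-\lambda_j(u)\zeta_j\big),\qquad v^{j}(u)=\Big(\frac{\lambda_j(u)}2+\frac{u[i]-u[3]}{8L}\Big)_{i\text{ private}}.$$

**Claim.** *If $j$ is good for $\sigma$, there is an axis-parallel cube $Q$ of side $\rho$ in the unit cube with the following property. Every point of $[0,M]^L\times Q$ equals $(z^j(u),v^j(u))$ for some $u\in\mathbb U_\sigma$ with $(u[1]-u[3],u[2]-u[3])=d^{-3}\omega_j$.*

To prove the claim, choose $o\in\mathbb W_\sigma$ with selector entries $(\omega_j,0)$, with $\|o\|_\infty\le2$, and with all entries at least $1/(4d)$ apart. Then $\|\Lambda_j(o)\|_1\le2dL\ln d\le d^2$, so $\zeta_j-d^{-3}\Lambda_j(o)\in\Gamma$.

Assign the coefficients of this point to the first $k$ and last $k$ carriers. Assign zero to the selectors and the other carriers, and extend monotonically to the private attributes. By admissibility, this gives $u'\in\mathbb W_\sigma$ with $\|u'\|_\infty\le2L$. The vector $u^\circ=u'+d^{-3}o$ has the required selector entries and satisfies $\lambda_j(u^\circ)=1$ and $z^j(u^\circ)=0$.

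The entries of $u^\circ$ are at least $d^{-4}/4$ apart. So each non-selector entry can move independently by up to $d^{-4}/8$ without leaving $\mathbb W_\sigma$. Moving the carriers does not change $v^j$. Since $\Gamma$ has an interior point, the $\xi_{j,i}$ span $\mathbb R^L$, so these moves give every $z^j\in[0,M]^L$ once $\mu$ is large enough. Moving the private entries does not change $z^j$. It makes $v^j$ range over a cube of side $d^{-4}/(32L)\ge\rho$, which lies in the unit cube because $|u[i]-u[3]|\le4L$. Adding a multiple of $(1,\dots,1)$ makes $u$ nonnegative and changes none of the maps. This proves the claim.

**The dataset.** Put $r'=\lceil8r/(qd^2)\rceil$. For large $d$, we have $r'\ge d^{11\log_2d}\ge M^{2L}$ and $r'\ge\sqrt r$. Let $D_0$ be the dataset of Lemma 5 for the size bound $r'$. For each $j\in[6d^2]$ and $t\in D_0$, create the tuple with utility
$$\lambda_j(u)+\tau'\,w\big((z^j(u),v^j(u)),\,t\big),$$
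where $\tau'>0$ is chosen below. Thus $D$ consists of $6d^2$ copies of $D_0$.

Let $\sigma$ be admissible and $|S|\le r$. Some good copy $j$ contains at most $r'$ tuples of $S$. Lemma 5 and the claim give a witness $u\in\mathbb U_\sigma$ under which these tuples are outranked by at least
$$\frac{c_0}{28}\cdot2^h\cdot\frac n{6d^2}\cdot\frac{\ln r'}{r'}=\Omega\Big(qd\cdot\frac nr\ln r\Big)$$
tuples of the same copy.

At this witness, $\lambda_j(u)=1$, while $\lambda_{j'}(u)=\langle\omega_{j'},\omega_j\rangle<1$ for $j'\ne j$. There are finitely many witnesses, and they do not depend on $\tau'$. For small enough $\tau'$, copy $j$ therefore outranks all other copies at each of its witnesses. The counted tuples then outrank all of $S$. □

### D. Comparison

Table I lists the bounds for the worst dataset and almost all orders. The last two entries of the first column are the known ε-net bounds [5]–[8].

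**Table I. The effect of restriction**

| | No restriction | $f=\lfloor\log_2d\rfloor$ | Full ranking |
|---|---|---|---|
| Threshold size for rank-regret $(1-\Omega(1))n$ | $\frac12d$ | $\frac12(\log_2d+\ln d)$ | $\frac12\ln d$ |
| Size for rank-regret $\varepsilon n+1$, fixed $\varepsilon$ | $\Theta(d)$ | $\Theta(\log d)$ | $\Theta(\log d)$ |
| Rank-regret divided by $\frac nr\log r$, for $r\ge d^{12\log_2d}$ | $\Theta(d)$ | $\Theta(d)$ | $\Omega(d^{0.913})$, $O(d)$ |

The two regimes limit each other. Theorem 5 shows that, for full rankings, the size in Theorem 1 cannot be improved to $\varepsilon^{-1}\mathrm{polylog}(d/\varepsilon)$. Conversely, for $f=O(\log d)$ and $r=d^{o(1)}$, Theorem 1 gives rank-regret at most $1+d^{o(1)}n/r$ for almost all orders. So the lower bounds for weak and full rankings in Theorems 4 and 5 need $r$ to be at least a power of $d$.

## VI. Conclusion

We have bounded the benefit of weak rankings in RRRM when the dataset is fixed before the order. For a fixed target percentage, a full ranking reduces the necessary output size from $\Theta(d)$ to $\Theta(\log d)$, with a sharp threshold at $\frac12\ln d$. For large outputs, leaving $\log_2d$ attributes unranked already restores the unrestricted worst case up to a constant. Ranking all attributes saves a factor of at most $d^{0.087}$.

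Two gaps remain. We do not know whether the exponent $1-\delta$ for full rankings is optimal. We also do not know where between $r=d^{\Theta(1)}$ and $r=d^{\Theta(\log d)}$ the polynomial dependence on $d$ returns.
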